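# Convex Regularization for Fixed-Design Variable Selection: A Quadratic Barrier and a False Discovery Law

Claude

*Autonomous unpublished manuscript*

**Abstract** The $\ell_0$ and mix sparse regularizers are usually motivated by the bias and the false discoveries of the Lasso. This paper shows that these defects come from convexity itself. We consider regularized least squares with a fixed $m\times n$ matrix and Gaussian noise of level $\sigma$. A guarantee is required, with probability $3/4$ over the noise, for every signal with at most $s$ nonzero entries, all sufficiently large. The regularizer is an arbitrary convex function. It may depend on the matrix, and its parameter may be tuned by an oracle.

First, for every matrix with $n\ge 2m\ge8$ in which any $s+1$ columns are independent, selection without false discoveries and with prediction error at most $\rho\sigma$ forces $s\le36\sqrt m\log^2(4\rho)$. Thus nearly $s^2$ rows are needed even for an error polynomial in $s$, whereas $\ell_0$ regularization attains the oracle estimator with $O(s\log n)$ Gaussian rows. Second, for Gaussian matrices with $n\ge s^2$ and $s\log n\lesssim m\lesssim s^2\log n$, with high probability every convex regularizer with error $O(\sigma\sqrt{s\log n})$ must be allowed $\Omega(s^2\log n/m)$ false discoveries. The Lasso attains this order.

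**Keywords** convex regularization, mix sparse optimization, variable selection, oracle property, sparse eigenvalue condition, false discovery, successive projections

## 1 Introduction

A basic task of sparse optimization is to identify the support of a sparse vector $\bar x\in\mathbb R^n$ from
$$b=A\bar x+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_m),$$
where $A\in\mathbb R^{m\times n}$ is known and $\sigma>0$. The standard approach is to solve
$$\min_{x\in\mathbb R^n}\ \|Ax-b\|^2+\lambda R(x) \tag{1.1}$$
with a convex regularizer $R$. Examples are the Lasso, the elastic net, SLOPE and the sparse group Lasso [13].

### 1.1 Convex regularization and variable selection

Correct selection by the Lasso essentially requires the irrepresentable condition [22, 23]. For a fixed signal and an independently drawn Gaussian matrix, about $2s\log(n-s)$ rows are enough [17]. In the fixed-design problem, however, one matrix has to serve every signal, and the usual coherence argument needs $m\gtrsim s^2$. False discoveries along the Lasso path were quantified in the proportional regime in [14].

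Irrepresentable-type conditions are also known for geometrically decomposable and partly smooth regularizers [10, 16]. These results test a given regularizer. They leave open whether another one, perhaps designed for the matrix at hand, could succeed.

Lower bounds covering many regularizers have concerned estimation or noiseless recovery. They include the barriers for combinations of norms [12], the constant-factor gaps for permutation-invariant convex penalties [4], the large signal bias [2], and the optimality of the $\ell_1$ norm for certain compliance measures [15]. A quadratic sample size also appears in [5], for entrywise recovery in an adaptive model. In our model the noise is independent of the matrix, and there is no information-theoretic obstacle of that size.

### 1.2 Nonconvex regularization

Hu, Lu, Yang and Zhang [9] studied the mix sparse optimization problem
$$\min_{x\in\mathbb R^n}\ \|Ax-b\|^2+\lambda\|x\|_{2,0}+\tau\|x\|_0, \tag{1.2}$$
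where $\|x\|_{2,0}$ counts the nonzero groups of $x$. In the noiseless case they proved an oracle inequality and, under a sparse eigenvalue condition, a recovery bound. Their reason for leaving convex models is that $\ell_1$-type solutions are biased and not sparse enough.

It is known that nonconvex methods, including efficient ones, can select the support without the irrepresentable condition [11, 20, 21]. These results compare nonconvex regularization with the Lasso. They do not show that convexity has to be given up.

### 1.3 Aims of this paper

We compare (1.2) with all convex regularizers at once. The requirement, made precise in Definition 2.2, is at most $f$ false discoveries and prediction error at most $\rho\sigma$, for each signal with at most $s$ nonzero entries that are sufficiently large. The regularizer may depend on $A$, $s$ and $\sigma$. It is enough that some point of its solution path meets the requirement.

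Our first main result concerns $f=0$ and holds for every matrix with $n\ge2m\ge8$ in which any $s+1$ columns are independent. Theorem 3.1 gives
$$m\ \ge\ \frac{s^2}{36^2\log^4(4\rho)} .$$
If the columns are normalized and the $(s+1)$-sparse minimal eigenvalue is bounded below, it gives $\rho\ge c\exp(cs/\sqrt m)$. For a seminorm with a fixed parameter, the minimal signal strength needed for exact selection is then exponentially large as well (Corollary 3.1). In contrast, (1.2) achieves $f=0$ and $\rho=3\sqrt s$ as soon as any $5s$ columns are independent (Proposition 2.1). We also construct a norm that selects correctly whenever any $2s$ columns are independent (Theorem 3.2). So selection by a convex regularizer is possible, but its bias cannot be kept small.

Our second main result allows false discoveries. Let $A$ be Gaussian, with $n\ge s^2$ and $s\log n\lesssim m\lesssim s^2\log n$. Among convex regularizers with $\rho=O(\sqrt{s\log n})$, the least possible $f$ is, with high probability, of order
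$$s^2\log n/m$$
(Theorem 4.1 and Proposition 4.1). At the usual sample size $m\asymp s\log n$, this is a constant fraction of $s$.

Both lower bounds remain valid when the signals are confined to a known, sufficiently large set of columns. They therefore apply to mix sparse signals with large groups, even if the active groups are revealed (Remark 2.1).

The proofs rest on the fact that a convex regularizer ranks signals. We construct finite families of signals in which no member can have the highest rank. For $f=0$, the family comes from a very long orbit of orthogonal projections between sparse subspaces.

The lower bounds concern the least squares loss and guarantees that are uniform over signals. They do not cover two-stage procedures such as the adaptive or thresholded Lasso, and they do not contradict the signal-by-signal result of [17].

### 1.4 Notations and organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $[k]:=\{1,\dots,k\}$, and $a_j$ for the $j$-th column of $A$. For an index set $\mathcal T$, let $V_{\mathcal T}:=\operatorname{span}\{a_j:j\in\mathcal T\}$. Let $P_{\mathcal T}$ be the orthogonal projection onto $V_{\mathcal T}$, and $P_{\mathcal T}^\perp:=I-P_{\mathcal T}$. The vector $x_{\mathcal T}\in\mathbb R^n$ equals $x$ on $\mathcal T$ and vanishes elsewhere, and $\mathbf 1_{\mathcal T}$ is the indicator vector. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$. Logarithms are natural, $s\ge1$, and numerical constants are not optimized.

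Section 2 introduces the selection property and a necessary condition for it. Section 3 treats selection without false discoveries for arbitrary matrices. Section 4 determines the number of false discoveries for Gaussian matrices.

## 2 Selection property

### 2.1 Definitions

As in [9], the $s$-sparse minimal eigenvalue is
$$\varphi(s):=\min\{\|Ax\|/\|x\|:0<\|x\|_0\le s\},$$
and $A$ satisfies the sparse eigenvalue condition SEC($s$) if $\varphi(s)>0$. A *convex regularizer* is any proper convex function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$.

**Definition 2.1.** The *solution path* $\mathcal P_R(b)$ is the set of all $x\in\operatorname{dom}R$ that minimize $\|A\cdot-b\|$ over $\{x':R(x')\le R(x)\}$.

This set contains every solution of (1.1) for every $\lambda>0$. It also contains every least squares solution under a constraint $R(x)\le t$. Since sublevel sets are convex,
$$x\in\mathcal P_R(b),\ \ R(x')\le R(x)\quad\Longrightarrow\quad\langle b-Ax,\ A(x'-x)\rangle\le0. \tag{2.1}$$

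**Definition 2.2 (SP).** Let $\Omega\subseteq[n]$. The regularizer $R$ has the *selection property* SP($s,f,\rho$) on $\Omega$ if there is $\beta>0$ such that the following holds. For each $\bar x$ supported in $\Omega$ with at most $s$ nonzero entries, all of modulus at least $\beta$, with probability at least $3/4$ there is $\hat x\in\mathcal P_R(b)$ with
$$|\operatorname{supp}\hat x\setminus\operatorname{supp}\bar x|\le f,\qquad\|A(\hat x-\bar x)\|\le\rho\sigma .$$

The choice of $\hat x$ may use $\bar x$ and $\varepsilon$, so every tuning rule is covered. Probability may be read as outer probability. Replacing $R$ by $R(\sigma\,\cdot)$, we may take $\sigma=1$ in the proofs. In the same way, the existence of a regularizer with SP is unaffected by rescaling the columns of $A$.

**Remark 2.1.** Let $\Omega$ be a union of $S$ groups. Every $s$-sparse vector supported in $\Omega$ is $(S,s)$-mix sparse. Hence a guarantee for all $(S,s)$-mix sparse signals implies SP on $\Omega$. Theorems 3.1 and 4.1 then apply whenever $|\Omega|$ meets their hypotheses.

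### 2.2 Oracle property of the mix sparse problem

The next proposition is our benchmark. For $\lambda=0$, results of this type are known; see [20].

**Proposition 2.1.** *Let $A$ satisfy SEC($5s$), and let $\tau\ge16\sigma^2\log(16n)$ and $0\le\lambda\le\tau s/S$. Suppose that $\|\bar x\|_0\le s$, $\|\bar x\|_{2,0}\le S$, and that the nonzero entries of $\bar x$ have modulus at least $3\sqrt{\lambda+\tau}/\varphi(5s)$. Let $x^o$ be the least squares estimator on $\mathcal T:=\operatorname{supp}\bar x$. With probability at least $3/4$, $x^o$ is the unique global minimum of (1.2), $\operatorname{supp}x^o=\mathcal T$, and $\|A(x^o-\bar x)\|\le3\sigma\sqrt s$.*

*Proof.* Write $\varphi:=\varphi(5s)$ and consider three events.

(a) $\|x^o-\bar x\|_\infty\le\sqrt\tau/\varphi$. Each coordinate of $x^o-\bar x$ is centered Gaussian with variance at most $\sigma^2/\varphi^2$. So (a) fails with probability at most $2n(16n)^{-8}$.

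(b) $\|(P_{\mathcal T\cup\mathcal F}-P_{\mathcal T})\varepsilon\|^2\le\tau|\mathcal F|/4$ for all $\mathcal F\subseteq\mathcal T^c$. Since $\mathbb E e^{\chi_p^2/4}=2^{p/2}$, this fails with probability at most $\sum_{p\ge1}(\sqrt2/16)^p<0.1$.

(c) $\|P_{\mathcal T}\varepsilon\|\le3\sigma\sqrt s$. This fails with probability at most $1/9$.

Assume that all three hold. Then (c) is the error bound, and (a) gives $|x_j^o|\ge2\sqrt{\lambda+\tau}/\varphi$ on $\mathcal T$.

Let $x\ne x^o$. Put $\mathcal F:=\operatorname{supp}x\setminus\mathcal T$, $p:=|\mathcal F|$, $q:=|\mathcal T\setminus\operatorname{supp}x|$ and $d:=A(x-x^o)$. By (b), passing from $x^o$ to $x$ changes the loss by
$$\|d\|^2-2\langle P_{\mathcal T}^\perp\varepsilon,d\rangle\ge\tfrac12\|d\|^2-\tfrac12\tau p.$$
The objective therefore changes by at least
$$\tfrac12\|d\|^2+\tfrac12\tau p-\tau q-\lambda\min\{q,S\}.$$
If $p>4s$, this is positive because $\tau q+\lambda S\le2\tau s$. If $p\le4s$, then $d\ne0$ and $\|d\|^2\ge\varphi^2\|x-x^o\|^2\ge4q(\lambda+\tau)$, so it is again positive. □

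### 2.3 A necessary condition

Both lower bounds use the following lemma. Its argument resembles the revealed preference test of Afriat [1].

**Lemma 2.1.** *Suppose that $R$ has SP($s,f,\rho$) on $\Omega$. Let $x^1,\dots,x^M$ be vectors supported in $\Omega$ with at most $s$ nonzero entries each. Let $\mathcal E_1,\dots,\mathcal E_M\subseteq\mathbb R^m$ be Borel sets with $\gamma(\mathcal E_i)>1/4$. Then there are $i\in[M]$, $g\in\mathcal E_i$ and $e\in\mathbb R^n$ such that*
$$|\operatorname{supp}e\setminus\operatorname{supp}x^i|\le f,\qquad\|Ae\|\le\rho,$$
$$\langle g+Ae,\ A(x^l-x^i)\rangle\le0\quad\text{for all }l\in[M].$$

*Proof.* By inner regularity we may assume that each $\mathcal E_l$ is compact. For large $t$, Definition 2.2 applies to all the signals $tx^l$. The event in that definition meets $\mathcal E_l$. Hence there are $g^l\in\mathcal E_l$ and
$$tx^l-e^l\in\mathcal P_R(tAx^l+g^l)$$
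with $|\operatorname{supp}e^l\setminus\operatorname{supp}x^l|\le f$ and $\|Ae^l\|\le\rho$.

Choose $i$ to maximize $R(tx^i-e^i)$. By (2.1), for all $l$,
$$\langle g^i+Ae^i,\ A(x^l-x^i)\rangle\le t^{-1}\langle g^i+Ae^i,\ Ae^l-Ae^i\rangle\le2\rho(\|g^i\|+\rho)/t .$$
Let $t\to\infty$ along a sequence on which $i$ and $\mathcal U:=\operatorname{supp}e^i$ are constant and $g^i$ and $Ae^i$ converge. The limit of $Ae^i$ lies in $V_{\mathcal U}$, so it equals $Ae$ for some $e$ supported in $\mathcal U$. □

## 3 Selection without false discoveries

### 3.1 Orbits of projections

An *orbit* of a family of subspaces is a finite sequence $y_0,\dots,y_M$ in which each $y_t$ is the orthogonal projection of $y_{t-1}$ onto a member of the family. Its *length* is $\sum_t\|y_{t-1}-y_t\|$. Orbit lengths are bounded, as shown in greater generality by Güntürk and Thao [8]. We include a short proof.

**Lemma 3.1.** *For every finite family $\mathcal V$ of subspaces of $\mathbb R^m$ there is $\Lambda<\infty$ such that every orbit has length at most $\Lambda(\|y_0\|^2-\|y_M\|^2)^{1/2}$.*

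*Proof.* We use induction on $|\mathcal V|$. For one subspace, $\Lambda=1$ works. The component of $y_t$ in $\bigcap\mathcal V$ never changes, so we may assume that it is zero. On the orthogonal complement of $\bigcap\mathcal V$ we have $\|y\|\le c_1\max_{V\in\mathcal V}\operatorname{dist}(y,V)$ for some $c_1$.

Cut the orbit into consecutive blocks, closing a block as soon as it has used every member of $\mathcal V$. Apart from its last step, a block uses a proper subfamily. So its length is at most $c_2$ times the square root of its loss of squared norm, where $c_2$ depends only on $\mathcal V$.

A closed block starting at $y$ meets every $V\in\mathcal V$, so its length is at least $\|y\|/c_1$. It therefore loses at least the fraction $(c_1c_2)^{-2}$ of $\|y\|^2$. Summing a geometric series bounds the total length by $c_3\|y_0\|$.

If there is a closed block, then $\|y_0\|\le c_1c_2(\|y_0\|^2-\|y_M\|^2)^{1/2}$, and the claim follows. Otherwise the orbit is a single block, for which the claim has been shown. □

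For the rest of this subsection, the columns of $A$ have unit norm, $A$ satisfies SEC($s+1$), and $|\Omega|=2m\ge8$. All index sets lie in $\Omega$. Define
$$\psi:=\min\{\operatorname{dist}(a_j,V_{\mathcal C}):1\le|\mathcal C|\le s,\ j\in\Omega\setminus\mathcal C\}.$$
Then $0<\varphi(s+1)\le\psi\le1$.

For $|\mathcal C|\le s$, let $h_{\mathcal C}(y)$ be the supremum of the lengths of orbits from $y$ that use subspaces $V_{\mathcal T}$ with $\mathcal T\supseteq\mathcal C$ and $|\mathcal T|\le s$, the last one being $V_{\mathcal C}$. Such orbits end at $P_{\mathcal C}y$, and $h_{\mathcal C}$ is finite by Lemma 3.1. The definition gives
$$h_{\mathcal C}(y)\ge\|P_{\mathcal C}^\perp y\|,\qquad h_{\mathcal C}(\alpha y+v)=|\alpha|h_{\mathcal C}(y)\quad(\alpha\in\mathbb R,\ v\in V_{\mathcal C}). \tag{3.1}$$
Concatenating orbits gives
$$h_{\mathcal C}(y)\ge h_{\mathcal D}(y)+h_{\mathcal C}(P_{\mathcal D}y)\qquad(\mathcal C\subseteq\mathcal D,\ |\mathcal D|\le s). \tag{3.2}$$

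The next lemma is the only place where $|\Omega|\ge2m$ is used. It is a form of the Welch bound [18], obtained through the leverage-reducing reweighting of Cohen et al. [6].

**Lemma 3.2.** *There are weights $w_j\in[0,1]$, $j\in\Omega$, at least two of them equal to $1$, such that the vectors $\tilde a_j:=w_ja_j$ satisfy*
$$\max_{l\in\Omega\setminus\{j\}}|\langle\tilde a_l,r\rangle|\ge\frac{|\langle\tilde a_j,r\rangle|}{2\sqrt m}\qquad\text{for all }j\in\Omega,\ r\in\mathbb R^m.$$

*Proof.* For $\epsilon>0$ and $u\in(0,1]^\Omega$, put $B:=\epsilon I+\sum_ju_ja_ja_j^\top$. The function $\frac23\sum_j\log u_j-\log\det B$ attains its maximum, since it tends to $-\infty$ when some $u_j\to0$.

At a maximum, $u_ja_j^\top B^{-1}a_j\le2/3$, with equality if $u_j<1$. These numbers sum to at most $m$, so at least $m/2\ge2$ of the $u_j$ equal $1$. By the Cauchy–Schwarz inequality, $u_j\langle a_j,r\rangle^2\le\frac23r^\top Br$.

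Take a cluster point of $u$ as $\epsilon\to0$, and put $w_j:=\sqrt{u_j}$. Then $\langle\tilde a_j,r\rangle^2\le2\sum_{l\ne j}\langle\tilde a_l,r\rangle^2$, and the sum has fewer than $2m$ terms. □

We now show that long orbits always exist. The idea is that projecting one column onto other columns reduces the Euclidean norm but can increase the sum of the absolute coefficients. Each new coefficient is then treated in the same way, while the earlier columns are retained.

**Proposition 3.1.** *There are distinct $i,j\in\Omega$ such that*
$$\min\{h_{\{j\}}(a_i),\ h_{\{i\}}(a_j)\}\ge\frac{\psi^2}2\exp\Big(\frac{s}{12\sqrt m\log(2/\psi)}\Big).$$

*Proof.* Take the weights of Lemma 3.2. For $0\le k\le s$, define
$$H_k:=\min\Big\{\frac{h_{\mathcal C}(\tilde a_j)}{\|P_{\mathcal C}^\perp\tilde a_j\|^2}:|\mathcal C|\le k,\ j\in\Omega\setminus\mathcal C,\ w_j>0\Big\}.$$
By (3.1) and $\|\tilde a_j\|\le1$, we have $H_k\ge1$. Let
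$$p:=\lfloor4\sqrt m\log(2/\psi^2)\rfloor+1\le8\sqrt m\log(2/\psi).$$
We claim that
$$H_k\ge2H_{k+p}\qquad\text{whenever }k+p\le s. \tag{3.3}$$

Let $(\mathcal C,j)$ attain $H_k$, and put $y:=\tilde a_j$ and $\mathcal C_0:=\mathcal C$. Given $\mathcal C_t$, write $r_t:=P_{\mathcal C_t}^\perp y$ and $Q_t:=h_{\mathcal C_t}(y)$. For $t<p$, Lemma 3.2 provides $l\ne j$ with
$$|\langle\tilde a_l,r_t\rangle|\ge\frac{\|r_t\|^2}{2\sqrt m}>0 .$$
Necessarily $w_l>0$ and $l\notin\mathcal C_t$. Set $\mathcal C_{t+1}:=\mathcal C_t\cup\{l\}$.

Modulo $V_{\mathcal C_t}$, the vector $P_{\mathcal C_{t+1}}y$ equals $\langle\tilde a_l,r_t\rangle\|P_{\mathcal C_t}^\perp\tilde a_l\|^{-2}\,\tilde a_l$. Hence (3.1) and (3.2) give
$$Q_t-Q_{t+1}\ge h_{\mathcal C_t}(P_{\mathcal C_{t+1}}y)\ge\frac{\|r_t\|^2}{2\sqrt m}\,H_{k+p}. \tag{3.4}$$

Next we compare $Q_t$ with $Q_0$ by projecting back onto $V_{\mathcal C\cup\{j\}}$. Since $r_t\perp V_{\mathcal C}$ and $\langle r_t,r_0\rangle=\|r_t\|^2$,
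$$P_{\mathcal C\cup\{j\}}P_{\mathcal C_t}y=y-\frac{\|r_t\|^2}{\|r_0\|^2}\,r_0 .$$
Applying (3.2) twice and then (3.1), we get $Q_0\ge Q_t+(1-\|r_t\|^2/\|r_0\|^2)Q_0$. As $Q_0=H_k\|r_0\|^2$, this says that
$$Q_t\le H_k\|r_t\|^2. \tag{3.5}$$

Suppose that $H_k<2H_{k+p}$. Then (3.4) and (3.5) give $Q_t-Q_{t+1}\ge Q_t/(4\sqrt m)$. Therefore
$$Q_p\le e^{-p/(4\sqrt m)}Q_0<\psi^2Q_0/2.$$
On the other hand, $\|r_p\|\ge\psi\|y\|\ge\psi\|r_0\|$, so
$$Q_p\ge H_{k+p}\|r_p\|^2\ge\tfrac12H_k\psi^2\|r_0\|^2=\psi^2Q_0/2 .$$
This contradiction proves (3.3).

Iterating (3.3) yields $H_1\ge2^{\lfloor(s-1)/p\rfloor}\ge\frac12\,2^{s/p}$. Choose $i\ne j$ with $w_i=w_j=1$. Both quantities in the statement are at least $\psi^2H_1$. The bound on $p$ and $8/\log2<12$ finish the proof. □

### 3.2 The quadratic barrier

A closed path whose steps arrive almost orthogonally at sparse subspaces obstructs selection.

**Lemma 3.3.** *Suppose that $R$ has SP($s,0,\rho$) on $\Omega$. Let $z_0,\dots,z_M=z_0$ satisfy $z_t\in V_{\mathcal T_t}$ for $t\in[M]$, where $\mathcal T_t\subseteq\Omega$ and $|\mathcal T_t|\le s$. Suppose that $d_t:=z_{t-1}-z_t\ne0$ and $\|P_{\mathcal T_t}d_t\|\le\|d_t\|/\Gamma$ for all $t\in[M]$. Then $\rho\ge\Gamma/2$.*

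*Proof.* Write $z_t=Ax^t$ with $x^t$ supported in $\mathcal T_t$. Let $\mathcal E_t:=\{g:\langle g,d_t\rangle\ge\|d_t\|/2\}$, so that $\gamma(\mathcal E_t)>0.3$. Lemma 2.1 gives $t$, $g\in\mathcal E_t$ and $e$ with $Ae\in V_{\mathcal T_t}$, $\|Ae\|\le\rho$ and
$$0\ge\langle g+Ae,d_t\rangle\ge\|d_t\|\,(1/2-\rho/\Gamma).\qquad\square$$

The main theorem of this section follows.

**Theorem 3.1.** *Let $m\ge4$, let $A$ satisfy SEC($s+1$), and let $|\Omega|\ge2m$. If some convex regularizer has SP($s,0,\rho$) on $\Omega$, then*
$$s\le36\sqrt m\,\log^2(4\rho). \tag{3.6}$$
*If, in addition, the columns of $A$ have unit norm and $\varphi:=\varphi(s+1)$, then*
$$\rho\ge\frac{\varphi^2}8\exp\Big(\frac s{12\sqrt m\log(2/\varphi)}\Big). \tag{3.7}$$

*Proof.* Normalize the columns and shrink $\Omega$ to $2m$ elements. We construct two closed paths.

Take $i,j$ from Proposition 3.1, and let $\ell_*$ be the lower bound given there. Fix $0<\ell'<\ell_*$. There is an orbit $y_0=a_i,\dots,y_M=P_{\{j\}}a_i$ of length $\ell>\ell'$ whose index sets $\mathcal T_t$ all contain $j$. Delete its steps of length zero, and let $\ell_t$ be the length of the first $t$ steps. Put
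$$z_t:=y_t+\frac{\ell_t}\ell\,(a_j-P_{\{j\}}a_i).$$
Then $z_0=a_i$, $z_M=a_j$, and $z_t\in V_{\mathcal T_t}$ for $t\ge1$.

The component of $z_{t-1}-z_t$ orthogonal to $V_{\mathcal T_t}$ is $y_{t-1}-y_t$. Its component in $V_{\mathcal T_t}$ has norm at most $2\|y_{t-1}-y_t\|/\ell$. Exchanging $i$ and $j$ gives a path of the same kind from $a_j$ back to $a_i$. Lemma 3.3 applies to the union of the two paths with $\Gamma=\ell'/2$. Letting $\ell'\to\ell_*$, we obtain
$$\rho\ge\frac{\psi^2}8\exp\Big(\frac s{12\sqrt m\log(2/\psi)}\Big). \tag{3.8}$$
The right side increases with $\psi$, and $\psi\ge\varphi$. This proves (3.7).

For the second path, take $(\mathcal C,j)$ attaining $\psi$, and write $\psi=\sin\vartheta$ with $0<\vartheta\le\pi/2$. Choose a unit vector $v\in V_{\mathcal C}$ with $P_{\mathcal C}a_j=(\cos\vartheta)v$. The vector $a_j-v$ has norm $2\sin(\vartheta/2)$. Its projections onto $V_{\mathcal C}$ and onto $V_{\{j\}}$ both have norm $1-\cos\vartheta=2\sin^2(\vartheta/2)$.

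Since $\sin(\vartheta/2)\le\psi$, Lemma 3.3 applied to $a_j,v,a_j$ gives $\rho\ge1/(2\psi)$. Substituting $\psi\ge1/(2\rho)$ into (3.8), we obtain
$$(4\rho)^3\ge32\rho^3\ge\exp\Big(\frac s{12\sqrt m\log(4\rho)}\Big),$$
which is (3.6). □

For seminorms with a fixed parameter, no assumption on the error is needed.

**Corollary 3.1.** *Let $n\ge2m\ge8$, and let $A$ have unit columns and $\varphi:=\varphi(s+1)>0$. Let $R$ be a seminorm, and fix $\lambda,\beta>0$. Suppose that for each $\bar x$ with at most $s$ nonzero entries, all of modulus at least $\beta$, with probability at least $7/8$ some solution of (1.1) has support $\operatorname{supp}\bar x$. Then*
$$1+\frac\beta\sigma\ge\frac{\varphi^3}{64\sqrt s}\exp\Big(\frac s{12\sqrt m\log(2/\varphi)}\Big).$$

*Proof.* For the signal $\beta\mathbf 1_{\{j\}}$, there is a noise vector with $|\langle a_j,\varepsilon\rangle|\le\sigma$ for which a solution has support $\{j\}$. Thus $t^2-2t\langle a_j,b\rangle+\lambda|t|R(\mathbf 1_{\{j\}})$ has a nonzero minimizer $t$. This forces $\lambda R(\mathbf 1_{\{j\}})\le2(\beta+\sigma)$. Hence $\lambda R\le2(\beta+\sigma)\|\cdot\|_1$.

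Now let $\hat x$ be a solution supported in $\mathcal T:=\operatorname{supp}\bar x$, and put $e:=\bar x-\hat x$. Comparing the objective at $\hat x$ and at $\bar x$ gives
$$\|Ae\|^2\le2\|P_{\mathcal T}\varepsilon\|\,\|Ae\|+\lambda R(e). \tag{3.9}$$
We have $\|e\|_1\le\sqrt s\|Ae\|/\varphi$, and $\|P_{\mathcal T}\varepsilon\|\le3\sigma\sqrt s$ with probability at least $8/9$. Since $7/8-1/9>3/4$, $R$ has SP($s,0,\rho$) on $[n]$ with $\rho=8\sqrt s\,(1+\beta/\sigma)/\varphi$. Apply (3.7). □

### 3.3 A norm that selects under the sparse eigenvalue condition

Orbits also produce a regularizer that selects correctly, with no irrepresentable condition. Let $A$ satisfy SEC($2s$). For $|\mathcal T|\le s$, let $\Pi_{\mathcal T}x$ be the vector supported in $\mathcal T$ with $A\Pi_{\mathcal T}x=P_{\mathcal T}Ax$. Define
$$R_A(x):=\sup\sum_{t=1}^M\|(x^{t-1})_{\mathcal T_t^c}\|_1,\qquad x^0:=x,\quad x^t:=\Pi_{\mathcal T_t}x^{t-1}.$$
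The supremum runs over all finite sequences of index sets of size at most $s$. When the columns are orthonormal, $R_A$ is the $\ell_1$ norm.

**Theorem 3.2.** *Let $A$ have unit columns and satisfy SEC($2s$). Then $R_A$ is a norm. Put*
$$\Lambda_A:=\max\{R_A(x)/\|Ax\|:0<\|x\|_0\le s\},\qquad\lambda:=2\sigma\sqrt{2\log(16n)}.$$
*For each $\bar x$ with $\|\bar x\|_0\le s$, with probability at least $3/4$, every solution $\hat x$ of (1.1) with $R=R_A$ satisfies*
$$\operatorname{supp}\hat x\subseteq\operatorname{supp}\bar x,\qquad\|A(\hat x-\bar x)\|\le6\sigma\sqrt s+\lambda\Lambda_A .$$
*In particular, the supports coincide when the nonzero entries of $\bar x$ are sufficiently large.*

*Proof.* The first term in the sum is at most $\|x\|_1$. For $t\ge2$, the $t$-th term is at most $\sqrt s\,\|A(x^{t-1}-x^t)\|/\varphi(2s)$. So $R_A$ is finite by Lemma 3.1. It is a supremum of seminorms, and $\mathcal T_1=\emptyset$ shows that $R_A\ge\|\cdot\|_1$. Hence it is a norm.

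Let $\mathcal T:=\operatorname{supp}\bar x$. For every $x$,
$$R_A(x)\ge R_A(\Pi_{\mathcal T}x)+\|x_{\mathcal T^c}\|_1$$
and
$$\|Ax-b\|^2-\|A\Pi_{\mathcal T}x-b\|^2\ge-2\langle P_{\mathcal T}^\perp\varepsilon,Ax\rangle\ge-2\|A^\top P_{\mathcal T}^\perp\varepsilon\|_\infty\|x_{\mathcal T^c}\|_1 .$$
With probability at least $7/8$, $2\|A^\top P_{\mathcal T}^\perp\varepsilon\|_\infty<\lambda$. On this event, $\Pi_{\mathcal T}x$ has a strictly smaller objective than $x$ unless $x_{\mathcal T^c}=0$. The error bound then follows from (3.9) on the event $\|P_{\mathcal T}\varepsilon\|\le3\sigma\sqrt s$. □

## 4 False discoveries for Gaussian matrices

In this section $A$ has independent $N(0,1/m)$ entries. We take $\Omega=[n_0]$ with $n_0\le n$, and write
$$L:=\log n,\qquad\mu:=\sqrt{L/m},\qquad\delta:=20\mu\sqrt s .$$

### 4.1 Properties of the matrix

**Lemma 4.1.** *There are absolute constants $C_0$ and $s_0$ with the following properties. Let $n\ge20$ and $m\ge C_0sL$.*

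*(i) With probability at least $1-1/n$, the column submatrices of $A$ satisfy*
$$\|A_{\mathcal U}^\top A_{\mathcal U}-I\|\le11\mu\sqrt{|\mathcal U|}\le\delta\qquad\text{for all }|\mathcal U|\le3s. \tag{4.1}$$
*On this event, $\gamma\{g:\|A^\top g\|_\infty\le3\sqrt L\}\ge0.9$.*

*(ii) Suppose also that $s\ge s_0$ and $n_0\ge\max\{s^2,\sqrt n\}$. Let $\mathcal E$ be the set of all $g$ with $\|A^\top g\|_\infty\le3\sqrt L$ such that, for every nonempty $\mathcal D\subseteq[s]$ and every $\varsigma\in\{\pm1\}$, at least $3s$ indices $j\in\Omega\setminus[s]$ satisfy*
$$\langle a_j,g\rangle\ge\sqrt L/16,\qquad\varsigma\langle a_j,A\mathbf 1_{\mathcal D}\rangle\ge\mu\sqrt{|\mathcal D|}/16. \tag{4.2}$$
*With probability at least $1-2/n$, (4.1) holds and $\gamma(\mathcal E)\ge0.7$.*

*Proof.* (i) For $|\mathcal U|=k$, all singular values of $A_{\mathcal U}$ lie within $(\sqrt k+t)/\sqrt m$ of $1$, except with probability $2e^{-t^2/2}$ [7]. Take $t^2=6kL$ and sum over the at most $n^k$ sets of each size. This gives (4.1). In particular $\|a_j\|^2\le2$, and the second assertion follows from $2ne^{-9L/4}\le0.1$.

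(ii) Let $g\sim\gamma$ be independent of $A$. Call $g$ *typical* if $\|g\|\ge\sqrt m/2$ and $\|P_{[s]}g\|\le\sqrt m/4$. Given $A$, this has probability at least $0.9$ when $C_0$ is large.

Condition on the first $s$ columns, assuming (4.1) for $\mathcal U=[s]$, and on a typical $g$. Fix $\mathcal D$ and $\varsigma$. Then $\|A\mathbf 1_{\mathcal D}\|\ge\sqrt{|\mathcal D|}/2$. The unit vectors $p_1,p_2$ in the directions of $g$ and $\varsigma A\mathbf 1_{\mathcal D}$ satisfy $|\langle p_1,p_2\rangle|\le1/2$.

For $j>s$, the pairs $\sqrt m\,(\langle a_j,p_1\rangle,\langle a_j,p_2\rangle)$ are independent, with density at least $(2\pi)^{-1}e^{-\|z\|^2}$ at $z\in\mathbb R^2$. If such a pair lies in $[\sqrt L/8,\sqrt L/8+1]^2$, then (4.2) holds. This has probability at least $cn^{-1/16}\ge cn_0^{-1/8}$ for an absolute $c>0$.

Since $s\le n_0^{1/2}$, the Chernoff bound shows that fewer than $3s$ indices satisfy (4.2) with probability at most $\exp(-c'n_0^{7/8})$, provided that $s_0$ is large. The union bound over $(\mathcal D,\varsigma)$ gives
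$$2^{s+1}\exp(-c'n_0^{7/8})\le1/(10n),$$
where we used $n\le n_0^2$.

By Fubini's theorem and Markov's inequality, we may discard a set of matrices of probability at most $1/n$ so that the following holds for every remaining $A$ satisfying (4.1): the typical $g$ that violate the counting condition have $\gamma$-measure at most $0.1$. Together with (i), this gives $\gamma(\mathcal E)\ge0.7$. □

### 4.2 Lower bound for all convex regularizers

The signals in the next proof consist of a large flat part and a small part. Exchanging entries of the flat part bounds the correlation of the residual with every other column. The small part makes the bias correlate with a prescribed block $\mathcal D$ of inactive columns. The two effects are compatible only if many columns of $\mathcal D$ are selected.

**Theorem 4.1.** *There are absolute constants $C,c,c'>0$ with the following property. Let $K\ge1$, $n_0\ge\max\{s^2,\sqrt n\}$, $n\ge20$ and*
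$$CK^4s\log n\le m\le cK^{-2}s^2\log n .$$
*With probability at least $1-2/n$ over $A$, every convex regularizer that has SP($s,f,K\sqrt{s\log n}$) on $\Omega$ satisfies*
$$f\ge\frac{c'}{K^6}\cdot\frac{s^2\log n}m .$$
*The regularizer may depend on $A$.*

*Proof.* The hypotheses imply $s\ge(C/c)K^6$ and $\delta\le20C^{-1/2}K^{-2}$. With $C$ large and $c$ small, Lemma 4.1(ii) applies and $\delta K\le1/64$. Fix a matrix for which its conclusion holds. Put
$$\rho:=K\sqrt{sL},\qquad k:=\lfloor s/2\rfloor,\qquad q:=\lfloor cs^2\mu^2/K^2\rfloor .$$
Then $k\ge s/3$ and $1\le q\le k$. If $f>q$ there is nothing to prove, so assume $f\le q$. Set
$$\omega:=\frac{\mu\sqrt q}{16},\qquad\eta:=\frac1{600K},\qquad\theta:=\frac{\sqrt L}{320\,\rho\,\delta\sqrt q}.$$

*The signals.* A *state* is a triple $(v,\varsigma,\mathcal J)$ of the following form.

- The vector $v\in\{0,\pm1\}^n$ has support $\mathcal C\subseteq\Omega$ with $|\mathcal C|=k$. Let $\mathcal D\subseteq[s]$ consist of the first $q$ indices outside $\mathcal C$.
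- The sign $\varsigma$ is $\pm1$. Put $w:=\varsigma A^\top A\mathbf 1_{\mathcal D}$.
- The set $\mathcal J\subseteq\Omega\setminus([s]\cup\mathcal C)$ has at most $k$ elements, and $w_j\ge\omega$ for all $j\in\mathcal J$.

For a state, put
$$\mathcal T:=\mathcal C\cup\mathcal J,\qquad y:=v+\theta w_{\mathcal T},\qquad N:=k+\eta\theta\sum_{j\in\mathcal J}w_j .$$
The sets $\mathcal T$ and $\mathcal D$ are disjoint, so (4.1) gives $\|w_{\mathcal T}\|\le\delta\sqrt q$. To this state we attach the signal $y/N$ and the noise set
$$\mathcal E\cap\{g:\langle g,Aw_{\mathcal T}\rangle\le2\|Aw_{\mathcal T}\|\},$$
whose measure exceeds $1/4$.

Lemma 2.1 yields a state $(v,\varsigma,\mathcal J)$, a vector $g$ in its noise set, and a vector $e$. From now on, unprimed symbols refer to this state. Put
$$u:=A^\top(g+Ae),\qquad\nu:=\langle u,y\rangle/N,\qquad\mathcal F:=\operatorname{supp}e\setminus\mathcal T.$$
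Then $|\mathcal F|\le f$, $\|Ae\|\le\rho$, and
$$\langle u,y'\rangle\le\nu N'\qquad\text{for every state}, \tag{4.3}$$
with equality for the chosen one.

Write $u=A^\top g+e+\xi$, where $\xi:=(A^\top A-I)e$. Since $e$ has at most $2s$ nonzero entries, (4.1) gives
$$\|e\|\le2\rho,\qquad\|\xi_{\mathcal U}\|\le2\delta\rho\ \ (|\mathcal U|\le s),\qquad\|u_{\mathcal T}\|\le3\sqrt{sL}+2\rho\le5\rho .$$
Also $\|y\|\le2\sqrt k$ and $N\ge k$. Consequently,
$$\nu\le10\rho/\sqrt k\le18K\sqrt L,\qquad\theta\,|\langle u,w_{\mathcal T}\rangle|\le\sqrt L/64. \tag{4.4}$$

*Step 1: $|\mathcal J|=k$.* Among the indices satisfying (4.2), at least $s$ lie outside $\mathcal T\cup\mathcal F$. One of them, $j_*$, has
$$|\xi_{j_*}|\le2\delta\rho/\sqrt s\le\sqrt L/32.$$
As $e_{j_*}=0$, we obtain
$$w_{j_*}\ge\omega,\qquad u_{j_*}\ge\sqrt L/32. \tag{4.5}$$
If $|\mathcal J|<k$, then $(v,\varsigma,\mathcal J\cup\{j_*\})$ is a state, and (4.3) gives $u_{j_*}\le\eta\nu\le0.03\sqrt L$. This contradicts (4.5).

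*Step 2: consequences of (4.3).* Averaging (4.3) over the two states $(v',\pm1,\emptyset)$ gives
$$\langle u,v'\rangle\le\nu k\qquad\text{for every admissible }v'. \tag{4.6}$$
Using both $v'$ and $-v'$, we see that $\nu\ge0$. Subtract (4.6) with $v'=v$ from the identity $\langle u,y\rangle=\nu N$. By Step 1,
$$\langle u,w_{\mathcal T}\rangle\ge\nu\eta k\omega. \tag{4.7}$$

Let $j\in\Omega\setminus\mathcal C$. Obtain $v'$ from $v$ by deleting an entry $i\in\mathcal C$ with the smallest $v_iu_i$ and inserting at $j$ an entry $\pm1$ with the sign of $u_j$. Then (4.6) gives
$$(1-1/k)\langle u,v\rangle+|u_j|\le\nu k.$$
By (4.4), $\langle u,v\rangle\ge\nu k-\sqrt L/64$. Hence $|u_j|\le\nu+\sqrt L/64$. Taking $j=j_*$ and using (4.5), we conclude that
$$\nu\ge\sqrt L/64,\qquad|u_j|\le2\nu\quad\text{for all }j\in\Omega\setminus\mathcal C. \tag{4.8}$$

*Step 3: an upper bound for the left side of (4.7).* By the definition of $w$,
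$$\langle u,w_{\mathcal T}\rangle=\langle g,Aw_{\mathcal T}\rangle+\langle\xi,w_{\mathcal T}\rangle+\varsigma\sum_{j\in\mathcal D}\langle a_j,Ae_{\mathcal T}\rangle .$$
The first term is at most $4\delta\sqrt q$, and the second is at most $2\delta^2\rho\sqrt q$. By (4.1), the indices in $\mathcal D\cap\mathcal F$ contribute at most $2\delta\rho\sqrt f$ to the sum.

For $j\in\mathcal D\setminus\mathcal F$, we write
$$\langle a_j,Ae_{\mathcal T}\rangle=u_j-\langle a_j,g\rangle-\langle a_j,Ae_{\mathcal F}\rangle .$$
Apply (4.1) to $\mathcal D\cup\mathcal F$, which has at most $2q$ elements. This gives
$$\sum_{j\in\mathcal D\setminus\mathcal F}|\langle a_j,Ae_{\mathcal F}\rangle|\le\sqrt q\cdot11\mu\sqrt{2q}\cdot2\rho\le q\sqrt L .$$
By (4.8) and $\|A^\top g\|_\infty\le3\sqrt L$, the indices in $\mathcal D\setminus\mathcal F$ therefore contribute at most $q(2\nu+4\sqrt L)$.

*Conclusion.* Combine Step 3 with (4.7), divide by $\nu s\mu\sqrt q$, and use $\nu\ge\sqrt L/64$. With an absolute constant $C_1$ that does not depend on $C$ or $c$,
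$$\frac1K\le C_1\Big(\frac1{\sqrt s}+K\mu\sqrt s+\frac{\sqrt q}{s\mu}+K\sqrt{\frac fq}\Big).$$
The first three terms in the bracket are at most $\sqrt{c/C}/K$, $1/(\sqrt C K)$ and $\sqrt c/K$, respectively. For $C$ large and $c$ small, their sum is at most $1/(2C_1K)$. Hence $f\ge q/(4C_1^2K^4)$. The assertion follows from $q\ge cs^2\mu^2/(2K^2)$. □

**Remark 4.1.** In the signals used above, the ratio of the largest to the smallest nonzero modulus is $O(1/(\theta\omega))=O(Ks)$. Thus Theorem 4.1 remains true if the selection property is assumed only for signals with such a ratio.

### 4.3 Optimality of the Lasso

The matching upper bound follows from standard arguments for the Lasso; compare [3, 19].

**Proposition 4.1.** *There is an absolute constant $C_2$ with the following property. If $n\ge20$ and $m\ge C_2s\log n$, then with probability at least $1-1/n$ over $A$, the $\ell_1$ norm has*
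$$\mathrm{SP}\big(s,\ \lfloor C_2s^2\log n/m\rfloor,\ 26\sqrt{s\log n}\,\big)\quad\text{on }[n].$$

*Proof.* Assume (4.1) with $\delta\le1/100$, and assume $\|A^\top\varepsilon\|_\infty\le3\sqrt L$. Let $\hat x$ solve (1.1) with $R=\|\cdot\|_1$ and $\lambda:=12\sqrt L$. Put $e:=\bar x-\hat x$, $\mathcal T:=\operatorname{supp}\bar x$ and $\xi:=(A^\top A-I)e$. Comparison with $\bar x$ gives
$$\|Ae\|^2\le\tfrac\lambda2\big(3\|e_{\mathcal T}\|_1-\|e_{\mathcal T^c}\|_1\big).$$
Thus $\|e\|_1\le4\sqrt s\|e\|$ and $\|Ae\|^2\le\frac32\lambda\sqrt s\|e\|$.

Split $e$ into blocks of $s$ entries in order of decreasing modulus. The norms of the blocks sum to at most $\|e\|+\|e\|_1/\sqrt s\le5\|e\|$. By (4.1),
$$\|Ae\|^2\ge(1-25\delta)\|e\|^2,\qquad\|\xi_{\mathcal U}\|\le5\delta\|e\|\quad(|\mathcal U|\le s).$$
It follows that $\|e\|\le3\lambda\sqrt s$ and $\|Ae\|\le26\sqrt{sL}$.

For a false discovery $j$, the optimality condition reads
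$$\operatorname{sign}(\hat x_j)\big(\langle a_j,\varepsilon\rangle-\hat x_j+\xi_j\big)=\lambda/2,$$
so $|\xi_j|\ge\lambda/4$. If there are $f$ false discoveries, then $\min\{f,s\}\,\lambda^2/16\le(15\delta\lambda)^2s$. Since $3600\delta^2<1$, this gives $f\le3600\,\delta^2s=O(s^2L/m)$. □

**Remark 4.2.** For $m>C_2s^2\log n$, Proposition 4.1 gives no false discoveries. So the exponent $2$ in the barrier $m\gtrsim s^2/\log^4(4\rho)$ cannot be improved.

For Gaussian matrices with $n\ge s^2$ and $s$ large, Theorem 4.1 and Proposition 4.1 together show that rate-optimal convex regularization avoids false discoveries exactly when $m\gtrsim s^2\log n$. (For $m$ below the range of Theorem 4.1, this necessity is asserted only in the form given by Theorem 3.1, under its hypotheses.) By Proposition 2.1 and Lemma 4.1(i), applied with $2s$ in place of $s$, problem (1.2) needs only $m\gtrsim s\log n$, with nonzero entries of order $\sigma\sqrt{\log n}$ when $\lambda\le\tau\asymp\sigma^2\log n$.
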